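# Costs Versus Decisions: Minimax Rates for the Supervision Gap in CVaR Decision-Focused Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions that minimize *Conditional Value-at-Risk* (*CVaR*) given an input depend on a tail distribution, but training data contain only a few outcomes per input. Decision-focused methods hope to bridge this *supervision gap* with models that are right only about what matters for the decision. We determine what such partial correctness is worth. We consider $n$ inputs with $k$ independent outcomes each, a fixed tail level, costs in $[1,2]$, and $K$ candidate models with $k\log K\le n^{1-\gamma}$ for a fixed $\gamma>0$. Let $L=\min\{k,\log n\}$.

If some model induces the optimal decision at every input, the minimax regret has order $(kL)^{-1/2}$, the same as with no correct model at all. If some model has the correct CVaR costs, it has order $(kL^3)^{-1/2}$. Correct *relative* costs, the target of Tail-Risk Cross-Entropy, give the faster rate up to a factor $(\log\log n)^2$. For $n\ge k^k$ the separation is exact: correct decisions leave regret of order $1/k$, and correct relative costs leave $1/k^2$. The main tool is a rational approximation of CVaR, as a functional of the cost distribution, with degree $O(m)$ and error $O(m^{-2})$.

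## 1 Introduction

Decision-focused learning (*DFL*) judges a predictive model by the decisions it induces (Donti et al., 2017; Elmachtoub & Grigas, 2022). For expected costs, the model need not describe the outcome distribution. One outcome per input gives an unbiased evaluation of every policy, so the best of $K$ models is found with regret $O(\sqrt{\log K/n})$.

Robust generative DFL replaces expected cost by conditional CVaR (Wang et al., 2026), and this argument fails. CVaR is not elicitable on its own (Gneiting, 2011), although it is jointly elicitable with *Value-at-Risk* (*VaR*) (Fissler & Ziegel, 2016). Mandi et al. (2026) avoid the difficulty by pooling the tail across inputs. Anonymous (2027) names it the *supervision gap* and proposes *Tail-Risk Cross-Entropy* (*TRCE*), whose ideal form asks a model to match only the relative CVaR costs of the decisions. However, the analysis of TRCE uses an oracle penalty toward the true conditional distribution, and its consistency result requires that both this distribution and the VaR function be well approximated. This leaves the motivating question open: *how much supervision is needed when a model is right only about decisions, or only about relative costs?*

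We answer this question in terms of the number $k$ of outcomes per input. Table 1 gives the rates.

| Some model is exactly right about | Minimax regret | When $n\ge k^k$ |
|---|---|---|
| nothing | $(kL)^{-1/2}$ | $1/k$ |
| the optimal decision | $(kL)^{-1/2}$ | $1/k$ |
| relative CVaR costs | $(kL^3)^{-1/2}$, up to $(\log\log n)^2$ | $1/k^2$ |
| CVaR costs | $(kL^3)^{-1/2}$ | $1/k^2$ |

Table 1: **The size of the supervision gap.** Regret is against the best of $K$ models. The tail level is fixed, costs lie in $[1,2]$, $k\log K\le n^{1-\gamma}$, and $L=\min\{k,\log n\}$.

Given enough inputs, regret $\varepsilon$ therefore takes $\Theta(1/\varepsilon)$ outcomes per input with correct decisions, and $\Theta(1/\sqrt\varepsilon)$ with correct relative costs. For comparison, empirical CVaR labels need order $1/\varepsilon^2$ outcomes to have worst-case bias $\varepsilon$.

Learning from repeated outcomes has been studied through multi-observation losses (Casalaina-Martin et al., 2017; Frongillo et al., 2018) and higher-order calibration, whose general guarantee is $O(k^{-1/2})$ (Ahdritz et al., 2024). Tian et al. (2017) and Vinayak et al. (2019) obtained the rates $1/k$ and $(k\log n)^{-1/2}$ for learning a population of Bernoulli parameters. The first row of Table 1 is the analogue of their results, and our contribution lies in the other three.

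We use the polynomial estimation and moment matching method of Lepski et al. (1999). Our test for absolute costs uses Chebyshev polynomials in the manner of Klivans & Servedio (2008) and of Carpentier et al. (2018), who found a $\log^{-3/2}n$ rate in a one-sided Gaussian model. Our test for relative costs builds on rational approximation of $|x|$ (Newman, 1964) and of univariate convex Lipschitz functions (Popov, 1977), and it clears denominators as in Beigel et al. (1995).

Under the conditions of Table 1, our contributions are the following. *(i)* We approximate CVaR by a rational functional of the whole cost distribution, with Popov's univariate rate and no density or support-size assumption. *(ii)* We turn this approximation into a learner that needs no model of VaR, and we prove the upper and lower bounds in Table 1. *(iii)* For single outcomes, we show that even a class of two models, one with exactly correct CVaR costs, leaves constant regret. Under Hölder smoothness in total variation, such a class does not improve on the worst-case exponent of a histogram predict-then-optimize rule.

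## 2 Robust Decision-Focused Learning from Repeated Outcomes

**Conditional CVaR.** Fix $\alpha\in(0,1)$, a finite decision set $\mathcal Z$ of any size, and a cost $f:\mathcal Y\times\mathcal Z\to[1,2]$. For a random cost with survival function $S(v)=\mathbb P(\text{cost}>v)$, the Rockafellar–Uryasev (RU) representation (Rockafellar & Uryasev, 2002) gives

$$R(v):=v+\frac1\alpha\int_v^2S,\qquad \mathrm{CVaR}_\alpha=\min_{v\in[1,2]}R(v)=1+\int_1^2\min\{1,S/\alpha\}.\tag{1}$$

The minimum is attained at the VaR. Let $\mathcal C^*(z;x)$ be the CVaR of $f(Y,z)$ given $X=x$.

**Data and Models.** We observe i.i.d. inputs $X_1,\dots,X_n$, each with $k$ conditionally independent outcomes from $p(\cdot\mid X_i)$. A known class $\Theta$ contains at most $K$ models. Each model, for instance a conditional generative model, induces costs $\mathcal C_\theta(z;x)>0$ and a decision $z_\theta(x)\in\arg\min_z\mathcal C_\theta(z;x)$. A learner may return any policy $\widehat z$, with regret

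$$\mathbb E_X\,\mathcal C^*(\widehat z(X);X)-\min_{\theta\in\Theta}\mathbb E_X\,\mathcal C^*(z_\theta(X);X).$$

**Four Levels of Correctness.** We consider increasingly strong assumptions on the data distribution.

- **agn:** no assumption.
- **dec:** some $\theta^*\in\Theta$ has $z_{\theta^*}(x)\in\arg\min_z\mathcal C^*(z;x)$ for all $x$.
- **rel:** some $\theta^*\in\Theta$ has $\mathcal C_{\theta^*}(z;x)=\lambda(x)\mathcal C^*(z;x)$ for an arbitrary unknown function $\lambda>0$.
- **abs:** some $\theta^*\in\Theta$ has $\mathcal C_{\theta^*}=\mathcal C^*$.

Level rel says that the class contains the minimizer of the ideal TRCE objective over $\mathcal Z$ (Anonymous, 2027, Theorem 3.1). At the last three levels, regret is measured against the Bayes-optimal decision. No level assumes a correct VaR.

**The Supervision Gap.** For each level $\bullet$, let

$$\mathfrak M_\bullet:=\sup_{(\mathcal X,\mathcal Y,\mathcal Z,f,\Theta)}\ \inf_{\text{learner}}\ \sup_{P\text{ at level }\bullet}\mathbb E[\text{regret}].$$

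We fix $\gamma\in(0,1)$ and assume throughout that

$$n\ge16,\qquad K\ge2,\qquad k\log K\le n^{1-\gamma}.\tag{2}$$

Positive constants $c,C$ depend only on $\alpha$ and $\gamma$ unless stated otherwise. Define $L:=\min\{k,\log n\}$, $\ell:=\min\{k,\log n/\log\log n\}$, and

$$\varepsilon_{\rm agn}:=(kL)^{-1/2},\qquad \varepsilon_{\rm abs}:=(kL^3)^{-1/2},\qquad \varepsilon_{\rm rel}:=(L/\ell)^2\varepsilon_{\rm abs}.$$

Note that $1\le L/\ell\le\log\log n$.

## 3 Sample-Wise Tail-Risk Comparison Without a VaR Model

The expectation of a statistic of $k$ outcomes is a polynomial of degree at most $k$ in the outcome distribution. Polynomials approximate the *value* of CVaR only to order $1/k$. We show that their *signs* can compare two CVaR values to order $1/k^2$.

**Polynomial Functionals.** Let $\mathcal U$ be the set of nondecreasing functions $u:[0,1)\to[-1,1]$, and put

$$U(w):=\int_0^wu,\qquad \Phi(u):=\min_{w\in[0,1]}U(w)=\int_0^1\min\{u,0\}.$$

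With $u(w)=\alpha-S(1+w)$, Eq. (1) reads $\mathrm{CVaR}_\alpha=R(1)+\Phi(u)/\alpha$. Thus $\Phi$ is the nonlinear part of CVaR.

A *monomial* is a product of factors, each of which is a value $u(w)$, a value $u'(w)$ of a second function, or a scalar variable $t$. A *polynomial functional* of degree at most $q$ and weight at most $H$ is an integral of monomials with at most $q$ factors, against a signed measure of total variation at most $H$.

**Theorem 3.1 (Rational Approximation of CVaR).** *For every odd $m\ge3$ there are polynomial functionals $N,D$ of degree at most $15m$ and weight at most $m^{Cm}$ such that, for all $u\in\mathcal U$,*

$$D(u)\ge c\qquad\text{and}\qquad\left|\frac{N(u)}{D(u)}-\Phi(u)\right|\le\frac{C_1}{m^2}.$$

*The constants are absolute.*

Multiplying by the positive denominators turns a comparison of two ratios into the sign of one polynomial. To compare CVaR with a known number, a smaller weight suffices.

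**Proposition 3.2 (Level Test).** *For every odd $m\ge3$ there is a polynomial functional $Q(t,u)$ of degree at most $3m$ and weight at most $e^{Cm}$ such that, for $|t|\le3$ and $u\in\mathcal U$,*

$$Q\le0\ \text{ if }\ t+\Phi(u)\ge0,\qquad Q\ge m^{-4}\ \text{ if }\ t+\Phi(u)\le-C/m^2.$$

**From Polynomials to Observed Outcomes.** Half of the outcomes at an input locate an interval containing its VaR. The other half estimate the polynomials on that interval.

**Theorem 3.3 (Sample-Wise Signals).** *Suppose that $\ell$ exceeds a sufficiently large constant, and let $\zeta:=n^{-\gamma/8}$. There are statistics of $k$ i.i.d. outcomes, bounded in absolute value by $C\zeta^{-2}$, with the following properties under every outcome law, whose CVaR costs we denote by $\mathcal C(z)$.*

1. *$|\mathbb ET^{\rm agn}_z-\mathcal C(z)|\le C\varepsilon_{\rm agn}$.*
2. *$\mathbb ET^{\rm rel}_{z,z'}\le-\zeta$ if $\mathcal C(z)\le\mathcal C(z')$, and $\mathbb ET^{\rm rel}_{z,z'}\ge\zeta$ if $\mathcal C(z)\ge\mathcal C(z')+C_2\varepsilon_{\rm rel}$.*
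3. *For each $c_0\in\mathbb R$, $\mathbb ET^{\rm abs}_{z,c_0}\le-\zeta$ if $\mathcal C(z)\ge c_0$, and $\mathbb ET^{\rm abs}_{z,c_0}\ge\zeta$ if $\mathcal C(z)\le c_0-C_2\varepsilon_{\rm abs}$.*

**Why Relative Costs Matter.** The magnitude of $\mathbb ET^{\rm rel}$ varies greatly across inputs. If it were averaged over all inputs, near-ties could outweigh costly mistakes. Relative costs identify where the near-ties are.

Let $\varepsilon=C_2\varepsilon_{\rm rel}$. Model $\theta'$ challenges model $\theta$ only on

$$A_{\theta\theta'}:=\{x:\ \mathcal C_{\theta'}(z_\theta(x);x)\ge(1+\varepsilon)\,\mathcal C_{\theta'}(z_{\theta'}(x);x)\}.$$

Let $T_i^{\theta\theta'}$ be $T^{\rm rel}_{z_\theta(X_i),z_{\theta'}(X_i)}$ evaluated on the outcomes at $X_i$. Our learner returns $z_{\widehat\theta}$, where

$$\widehat\theta\in\arg\min_\theta\max_{\theta'}\ \frac1n\sum_{i=1}^n\mathbf 1\{X_i\in A_{\theta\theta'}\}\,T_i^{\theta\theta'}.\tag{3}$$

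## 4 Statistical Guarantees and Their Limits

**Theorem 4.1 (Minimax CVaR Decision Regret).** *For fixed $\alpha\in(0,1)$, costs in $[1,2]$, and $(n,k,K)$ satisfying Eq. (2),*

$$c\,\varepsilon_{\rm agn}\le\mathfrak M_{\rm dec}\le\mathfrak M_{\rm agn}\le C\varepsilon_{\rm agn},$$

$$c\,\varepsilon_{\rm abs}\le\mathfrak M_{\rm abs}\le C\varepsilon_{\rm abs},\qquad c\,\varepsilon_{\rm abs}\le\mathfrak M_{\rm rel}\le C\varepsilon_{\rm rel}.$$

*The upper bounds are attained by selecting a model from $\Theta$. The lower bounds hold for arbitrary learners, with two decisions, two generative models, and a known input distribution.*

When $n\ge k^k$ we have $L=k$ and $\ell\ge k/2$, which gives an exact separation.

**Corollary 4.2 (Costs Versus Decisions).** *If in addition $n\ge k^k$, then*

$$\mathfrak M_{\rm agn}\asymp\mathfrak M_{\rm dec}\asymp k^{-1}\qquad\text{and}\qquad\mathfrak M_{\rm rel}\asymp\mathfrak M_{\rm abs}\asymp k^{-2}.$$

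In this regime, discarding the scale of the costs, as TRCE does, loses only a constant factor. Discarding everything except the optimal decision loses a factor of order $k$.

**Inexact Costs.** The faster rate does not require exact ratios. Suppose that, for a known $B\ge1$, some model's excess costs $\mathcal C_\theta(z;x)-\min_{z'}\mathcal C_\theta(z';x)$ are all within a factor $B$ of the true excess costs. A variant of Eq. (3) then has expected regret at most $CB^2\varepsilon_{\rm rel}$ (Appendix A.4).

**Single-Outcome Data.** The impossibility at $k=1$ is a quantitative form of the non-elicitability of CVaR. It persists under the local quantile identifiability assumed by Anonymous (2027), and smoothness relieves it only at a nonparametric rate.

**Corollary 4.3 (Single Outcomes).** *Let $k=1$. In each case below there is a task with two decisions and two models on which every learner has the stated expected regret, for some distribution at level abs that obeys the stated restriction.*

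1. *The regret is at least $c$, even if every conditional cost CDF satisfies $|F(v)-(1-\alpha)|\ge c|v-\mathrm{VaR}|$ for $|v-\mathrm{VaR}|\le1$.*
2. *Let $\beta\in(0,1]$, $d\ge1$, and let $n$ be large. The regret is at least $c_{\alpha,\beta,d}\,n^{-\beta/(2\beta+d)}/\log^2n$, even if $X$ is uniform on $[0,1]^d$ and $\mathrm{TV}(p(\cdot\mid x),p(\cdot\mid x'))\le\|x-x'\|_\infty^\beta$.*

In the second case, the standard histogram plug-in rule has regret $O(n^{-\beta/(2\beta+d)})$ without using the models at all.

By contrast, suppose that each model also supplies a threshold $\eta_\theta(x)\in[1,2]$, and that one model has both the optimal decision and the VaR of that decision. By Eq. (1), the mean of $\eta_\theta(X)+(f(Y,z_\theta(X))-\eta_\theta(X))_+/\alpha$ bounds the risk of $z_\theta$ from above, with equality for that model. Minimizing its sample mean therefore has regret $O(\sqrt{\log K/n})$. Correct thresholds thus give single-outcome guarantees that correct CVaR costs cannot.

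## 5 Conclusion

For bounded costs, a fixed tail level and finite model classes, the supervision gap has two sizes as $n\to\infty$. It has order $1/k$ for classes that are right only about decisions, and $1/k^2$ for classes that are right about relative costs. Theorem 4.1 also shows that reaching these limits requires exponentially many inputs in $k$, and it describes what fewer inputs achieve. Our results are information-theoretic, and we make no empirical claim for Eq. (3). The sharp dependence on $\alpha$ remains open, as does the factor $(L/\ell)^2$ at level rel.

## Appendix A: Proofs

Sections A.1–A.3 prove the results of Section 3. Sections A.4 and A.5 prove the upper and lower bounds of Theorem 4.1, and Section A.6 proves Corollary 4.3.

We use the following standard facts.

- Weights of polynomial functionals add under sums and multiply under products.
- A polynomial of degree $q\ge1$ bounded by $1$ on $[-1,1]$ has coefficients of total absolute value at most $e^{Cq}$.
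- By Jackson's theorem, there is a polynomial $p_m$ of degree at most $m$ with $|p_m(v)-\min\{v,0\}|\le C/m$ on $[-1,1]$.
- For odd $m$, the function $\kappa(v):=\sin(m\arcsin v)/(mv)$ is an even polynomial of degree $m-1$, and $|\kappa(v)|\le\min\{1,1/(m|v|)\}$ on $[-1,1]$.
- The empirical survival function of $r$ i.i.d. observations satisfies the DKW inequality $\mathbb P(\|\widehat S-S\|_\infty>v)\le2e^{-2rv^2}$ (Massart, 1990). Hence $\mathbb E\|\widehat S-S\|_\infty^2\le1/r$.

### A.1 Rational Approximation

*Proof of Theorem 3.1.* We approximate the minimum of $U$ on each of $m$ cells by a polynomial. We then average these approximations with polynomial weights that favor the cell where $u$ changes sign.

**Construction.** Let $h(v):=m\int_v^1\kappa^6$, a polynomial of degree at most $6m$. On $[-1,1]$,

$$0\le h\le3,\qquad h(v)\ge c\ \text{ for }v\le1/m,\qquad h(v)\le(mv)^{-4}\ \text{ for }v\ge1/m.\tag{A.1}$$

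The upper bounds follow from the bound on $|\kappa|$. For the lower bound, on $[1/m,3/(2m)]$ we have $m\arcsin v\in[1,3\pi/4]$, so $\kappa\ge2/5$ there.

Put $u_i:=u(i/m)$ for $1\le i<m$, with $u_0:=-1$ and $u_m:=1$. Let $\varphi(y):=1+y+y^2>0$. For the cell $I_j=[j/m,(j+1)/m]$, $0\le j<m$, define

$$V_j:=U(j/m)+\int_{I_j}p_m(u(w))\,dw,\qquad \Pi_j:=\prod_{i=1}^{j}\varphi(-mu_i)\prod_{i=j+1}^{m-1}\varphi(mu_i),$$

$$W_j:=h(u_j)\,h(-u_{j+1})\,\Pi_j,\qquad N:=\sum_jW_jV_j,\qquad D:=\sum_jW_j.$$

The degrees are at most $15m$, and the weights are at most $e^{Cm}(3m^2)^m\le m^{Cm}$.

Since $u$ is nondecreasing, $\min_{I_j}U=U(j/m)+\int_{I_j}\min\{u,0\}$. Hence

$$|V_j-\Phi(u)|\le E_j+C/m^2,\qquad\text{where }E_j:=\min_{I_j}U-\Phi(u).$$

Choose $j_*$ with $u_{j_*}\le0\le u_{j_*+1}$. Then $E_{j_*}=0$ and $\Pi_{j_*}\ge1$, so $D\ge c$. It remains to show that $\sum_jW_jE_j\le CD/m^2$.

**Cells to the right of $j_*$.** For $1\le r\le m-1-j_*$, put $y_r:=mu_{j_*+r}$. This sequence is nonnegative and nondecreasing. Define

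$$g_r:=\frac{\Pi_{j_*+r}}{\Pi_{j_*}}=\prod_{i=1}^r\frac{\varphi(-y_i)}{\varphi(y_i)},\qquad g_0:=1.$$

The sequence $g_r$ is nonincreasing. A minimizer of $U$ in $I_{j_*}$ is within $r/m$ of the left endpoint of $I_{j_*+r}$, and $u\le y_r/m$ between these points. Thus $E_{j_*+r}\le ry_r/m^2$.

Let $J$ be the number of indices $r\ge1$ with $y_r\le1$, and let $G:=\sum_{r=0}^Jg_r$. By Eq. (A.1),

$$D\ge c\,\Pi_{j_*}G,\qquad \sum_{j>j_*}W_jE_j\le\frac{3\Pi_{j_*}}{m^2}\sum_{r\ge1}r\,y_r\,g_r\,h(y_r/m).\tag{A.2}$$

For $r\le J$ we have $\varphi(-y_r)\le1$, so $g_{r-1}-g_r=2y_rg_r/\varphi(-y_r)\ge2y_rg_r$. Summation by parts gives

$$\sum_{r=1}^Jr\,y_r\,g_r\le\frac12\sum_{r=1}^Jr(g_{r-1}-g_r)\le\frac G2.$$

Now let $r=J+i$ with $i\ge1$. For $1\le y\le y_r$,

$$\frac{\varphi(-y)}{\varphi(y)}=1-\frac{2y}{\varphi(y)}\le1-\frac2{3y}\le e^{-2/(3y_r)}.$$

Together with Eq. (A.1), this yields

$$r\,y_r\,g_r\,h(y_r/m)\le(J+i)\,g_J\,y_r^{-3}e^{-2i/(3y_r)}\le C(J+i)\,g_J\,i^{-3}.$$

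The sum over $i$ is at most $C(J+1)g_J\le CG$. Substituting both estimates in Eq. (A.2) gives $\sum_{j>j_*}W_jE_j\le CD/m^2$.

**Cells to the left of $j_*$.** For $j=j_*-r$, put $y_r:=-mu_{j_*+1-r}$. The ratio $\Pi_j/\Pi_{j_*}$ has the same form $g_r$, and again $E_j\le ry_r/m^2$. The weight $W_j$ contains the factor $h(y_r/m)$, and its other factor $h(u_j)$ lies in $[c,3]$. The preceding estimates therefore apply unchanged. ∎

### A.2 The Level Test

*Proof of Proposition 3.2.* Let $P(v):=v\,\kappa(\sqrt v/2)^6$, which is a polynomial because $\kappa$ is even. Put $V(w):=t+U(w)\in[-4,4]$ and

$$Q:=-\int_0^1P(V(w))\,dw.$$

This functional has the stated degree and weight. On $[0,4]$ we have $0\le P(v)\le v\min\{1,64(m^2v)^{-3}\}$. In particular, $Q\le0$ when $\min V\ge0$. For $v<0$ we have $P(v)\le v$, because $\kappa(\mathrm iy)=\sinh(m\operatorname{arsinh}y)/(my)\ge1$.

Let $\rho:=772/m^2$, and suppose that $V(w_*)\le-2\rho$ for some $w_*$. Let $\lambda$ be the length of $\{V\le-\rho\}$. Since $V$ is 1-Lipschitz, $\lambda\ge\min\{\rho,1\}\ge m^{-2}$.

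For $v\ge0$, contract the set $\{V\le v\}$ toward $w_*$ by the factor $\rho/(v+2\rho)$. By convexity of $V$, the image lies in $\{V\le-\rho\}$. Hence $\{V\le2^j/m^2\}$ has length at most $3\cdot2^j\lambda$ for every $j\ge0$. Summing over dyadic ranges of $V$,

$$\int_{\{V\ge0\}}P(V)\le\frac\lambda{m^2}\Big(3+\sum_{j\ge1}3\cdot2^j\cdot256\cdot4^{-j}\Big)=\frac{771\lambda}{m^2}.$$

The integral over $\{V<0\}$ is at most $-\rho\lambda$. Therefore $Q\ge\lambda/m^2\ge m^{-4}$. ∎

### A.3 Sample-Wise Signals

*Proof of Theorem 3.3.* Put $\sigma:=2\sqrt{L/k}$ and $s:=2\sigma/\alpha$.

**Localization.** Use $\lceil k/2\rceil$ outcomes as a pilot sample. Call the pilot *good* if $\|\widehat S-S\|_\infty\le\sigma$ for each of the one or two decisions involved. If $L=k$, the pilot is always good. Otherwise, it fails with probability at most $4n^{-4}$ by DKW.

For each decision, let $a$ and $b$ be the first points of $[1,2]$ at which $\widehat S\le\alpha+\sigma$ and $\widehat S\le\alpha-\sigma$, respectively. Set $b=2$ if no such point exists. Define

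$$u(w):=\frac{b-a}{2\sigma}\big(\alpha-S(a+(b-a)w)\big).$$

For a good pilot, $S>\alpha$ on $[1,a)$, $|S-\alpha|\le2\sigma$ on $[a,b)$, and $S\le\alpha$ on $[b,2]$. Thus $u\in\mathcal U$, and $R$ has a minimizer in $[a,b]$. Since $R(a+(b-a)w)=R(a)+sU(w)$,

$$\mathcal C(z)=R(a)+s\,\Phi(u).\tag{A.3}$$

Primes denote the same objects for $z'$. For the two tests, define

$$\text{rel:}\ \ \Delta:=\mathcal C(z)-\mathcal C(z'),\ \ t:=\frac{R_z(a)-R_{z'}(a')}{s};\qquad\text{abs:}\ \ \Delta:=c_0-\mathcal C(z),\ \ t:=\frac{R(a)-c_0}{s}.$$

By Eq. (1), a good pilot gives a plug-in estimate with $|\widehat\Delta-\Delta|\le s$. If $|\widehat\Delta|>s$, the test outputs $\operatorname{sign}\widehat\Delta$, which for a good pilot equals $\operatorname{sign}\Delta$. Otherwise, for a good pilot, $|\Delta|\le2s$. Eq. (A.3) and $\Phi\in[-1,0]$ then give $|t|\le3$.

**Unbiased estimation.** Let $Q$ be a polynomial functional of degree $q\le L/2$ and weight $H$. Divide the remaining outcomes into $q$ blocks of size $\lfloor k/(2q)\rfloor\ge k/(2L)$. Given the pilot, each of $t$, $u(w)$ and $u'(w)$ is affine in the survival functions. In each monomial, evaluate the $i$-th factor at the empirical survival functions of the $i$-th block. Independence of the blocks makes the resulting estimator $\widehat Q$ conditionally unbiased.

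Let $e_i,e_i'$ be the sup-norm errors of the empirical survival functions in block $i$. DKW bounds their second moments by $\sigma^2/2$. Suppose that the pilot is good, and that $|t|\le3$ if $t$ occurs in $Q$. The $i$-th factor is then at most $3+(e_i+e_i')/(2\sigma)$ in absolute value, and this bound has $L^2$ norm at most $4$. Hence $\mathbb E[\widehat Q^2\mid\text{pilot}]\le H^216^q$.

Let $m$ be the largest odd integer below $cL$ in cases agn and abs, and below $c\ell$ in case rel. For sufficiently small $c$, each functional below has $q\le L/2$ and $H^216^q\le\zeta^{-1}$. Let $\widetilde Q$ be $\widehat Q$ clipped to $[-\zeta^{-2},\zeta^{-2}]$. Under the same conditions, its conditional bias is at most $\zeta^2\cdot\zeta^{-1}=\zeta$.

**Case agn.** Take $Q=\int_0^1p_m(u)$ and output $\widehat R(a)+s\widetilde Q$, where $\widehat R(a)$ is computed from the first block. By Eq. (A.3), the bias is at most $s(C/m+\zeta)+Cn^{-4}\zeta^{-2}\le C\varepsilon_{\rm agn}$.

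**Case rel.** With $\epsilon_0:=2C_1/m^2$, take

$$Q:=(t-\epsilon_0)D(u)D(u')+N(u)D(u')-D(u)N(u').$$

By Theorem 3.1 and Eq. (A.3), $Q/(D(u)D(u'))$ lies in $[\Delta/s-2\epsilon_0,\ \Delta/s]$. So $Q\le0$ if $\Delta\le0$, and $Q\ge c/m^2$ if $\Delta\ge3s\epsilon_0$. Here $3s\epsilon_0\le C_2\varepsilon_{\rm rel}$.

**Case abs.** Take $Q$ from Proposition 3.2. Since $t+\Phi(u)=-\Delta/s$, we have $Q\le0$ if $\Delta\le0$, and $Q\ge m^{-4}$ if $\Delta\ge Cs/m^2$. Here $Cs/m^2\le C_2\varepsilon_{\rm abs}$.

**Centering.** Both tests output $\widetilde Q$ when $|\widehat\Delta|\le s$. As $m\le\log n$ and $n$ is large, both positive margins exceed $6\zeta$. Given a good pilot, the mean output is therefore at most $\zeta$ when $\Delta\le0$, and at least $5\zeta$ under the stated separation. Bad pilots change these bounds by at most $8n^{-4}\zeta^{-2}\le\zeta$. Subtracting $3\zeta$ gives the required statistics. ∎

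### A.4 Upper Bounds on Decision Regret

*Proof of the upper bounds in Theorem 4.1.* If $\ell$ is bounded, then so is $k$, using Eq. (2). The claims then follow because regret is at most $1$. We may therefore apply Theorem 3.3.

Each learner uses at most $K^2$ averages of i.i.d. terms bounded by $C\zeta^{-2}$. By Hoeffding's inequality, with probability at least $1-1/n$, all these averages are within $\tau:=C\zeta^{-2}\sqrt{\log(nK)/n}$ of their means. By Eq. (2),

$$\frac\tau\zeta+\frac1n\le Cn^{-\gamma/8}\sqrt{\frac{\log n}k}\le C\varepsilon_{\rm abs}.\tag{A.4}$$

We work on this event, whose complement contributes at most $1/n$ to the expected regret.

**Levels agn and dec.** Minimize the sample mean of $T^{\rm agn}_{z_\theta(X_i)}$ over $\theta$. The regret is at most $C\varepsilon_{\rm agn}+2\tau$.

**Level rel.** Since $z_{\theta^*}$ is optimal at every input, each average in Eq. (3) with $\theta=\theta^*$ has nonpositive mean. The value of the min–max problem is thus at most $\tau$. In particular, the average for the pair $(\widehat\theta,\theta^*)$ is at most $\tau$.

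Fix any $\theta$. The unknown scale $\lambda(x)$ cancels in the definition of $A_{\theta\theta^*}$. As $\mathcal C^*\in[1,2]$, the true excess cost of $z_\theta(x)$ is at least $\varepsilon$ on this set and at most $2\varepsilon$ outside it. The average for $(\theta,\theta^*)$ therefore has mean at least $\zeta P_X(A_{\theta\theta^*})$. It follows that $P_X(A_{\widehat\theta\theta^*})\le2\tau/\zeta$, so the regret is at most $2\varepsilon+2\tau/\zeta$.

For the variant with inexact costs, let $A_{\theta\theta'}$ be the set where $\theta'$ assigns $z_\theta(x)$ an excess cost of at least $B\varepsilon$. The decision $z_{\theta^*}$ is still optimal. The true excess cost of $z_\theta(x)$ is at least $\varepsilon$ on $A_{\theta\theta^*}$ and at most $B^2\varepsilon$ outside it, so the same argument applies.

**Level abs.** Let $\varepsilon:=C_2\varepsilon_{\rm abs}$, and let $A_{\theta\theta'}$ be the set of inputs at which the costs of the two models differ by at least $\varepsilon$ for some decision. At such an input, let $z$ be the first such decision and $c_0$ the larger of its two predicted costs. In Eq. (3), use $T^{\rm abs}_{z,c_0}$ if the larger cost comes from $\theta$, and its negative otherwise.

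On $A_{\theta\theta'}$, the conditional mean of this statistic is at most $-\zeta$ if $\theta=\theta^*$, and at least $\zeta$ if $\theta'=\theta^*$. Outside $A_{\theta\theta^*}$, the excess cost of $z_\theta(x)$ is at most $2\varepsilon$. As before, the regret is at most $2\varepsilon+2\tau/\zeta$. Eq. (A.4) completes all cases. ∎

### A.5 Lower Bounds on Decision Regret

Let $\mathcal Z=\{0,1\}$, and let the outcome be the pair of costs. Fix an integer $M\ge1$ and $0\le\sigma\le\sigma_0:=(1-\alpha)/8$. We construct two families of outcome laws $p_{\sigma,t}$. Each comes with priors $\mu,\nu$ for $t$, supported in $[-1,1]$, whose moments agree through order $M$. Write $\Delta(t):=\mathcal C(1)-\mathcal C(0)$.

**Family A: correct decisions.** Let $\delta:=1/(8M)$, and assign the following probabilities.

| Costs of decisions $(0,1)$ | Probability |
|---|---|
| $(2,2)$ | $\alpha(1+\sigma t-2\sigma\delta)$ |
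| $(5/3,2)$ | $\alpha\sigma\delta$ |
| $(5/3,4/3)$ | $2\alpha\sigma\delta$ |
| $(1,4/3)$ | $\alpha\sigma\delta$ |
| $(1,1)$ | $1-\alpha(1+\sigma t+2\sigma\delta)$ |

Writing $[v]:=\min\{v,0\}$, Eq. (1) gives

$$\Delta(t)=\frac\sigma3\Big([t+2\delta]+2[t-\delta]-2[t+\delta]-[t-2\delta]\Big).$$

Thus $\Delta(\pm\delta)=\pm\sigma\delta/3$, and $\Delta$ vanishes on $\Omega:=\{2\delta\le|t|\le1\}$.

For a polynomial $P$ of degree at most $M$, Bernstein's inequality gives $|P'|\le2M\|P\|_{[-1,1]}$ on $[-1/2,1/2]$. Hence $\|P\|_{[-1,1]}\le\|P\|_\Omega+4\delta M\|P\|_{[-1,1]}$, that is, $\|P\|_{[-1,1]}\le2\|P\|_\Omega$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $\Omega$, of total variation at most $4$, with

$$P(\delta)-P(-\delta)=\int P\,d\omega\qquad\text{for all such }P.$$

Its positive and negative parts $\omega^\pm$ have equal mass, which is at most $2$. Let $\mu$ be $\omega^-$ plus a unit atom at $\delta$, and let $\nu$ be $\omega^+$ plus a unit atom at $-\delta$. Normalize both to probability measures.

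Their moments agree through order $M$. Moreover, $\Delta\ge0$ under $\mu$ and $\Delta\le0$ under $\nu$, and in both cases $\mathbb E|\Delta|\ge g_A:=\sigma/(72M)$. Take the two models to be $p_{\sigma,\delta}$ and $p_{\sigma,-\delta}$. Under either prior, one of them induces an optimal decision for every $t$ in the support.

**Family B: correct CVaR costs.** For $t\in[0,1/2]$, let $\psi_t$ on $[0,1/2]$ be the average of $w\mapsto(w-t)^2$ and its piecewise linear interpolant on the grid $\{j/(2M):0\le j\le M\}$. Its right derivative $\psi_t'$ is nondecreasing and bounded by $1$ in absolute value. Also, $\psi_t'+2t$ does not depend on $t$. Give decision $1$ the survival function

$$S(1+w)=\begin{cases}\alpha\big(1-\sigma\psi_t'(w)\big),&0\le w<1/2,\\ \alpha\big(\tfrac12+2\sigma(\tfrac12-t)^2\big),&1/2\le w<1.\end{cases}$$

Then $R(1+w)=7/4+\sigma\psi_t(w)$ on $[0,1/2]$, and $R$ increases afterwards. Therefore $\mathcal C(1)=7/4$ when $t$ is a grid point, and $\mathcal C(1)=7/4+\sigma/(32M^2)$ when $t$ is the midpoint of a grid cell.

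Let $g_B:=\sigma/(64M^2)$. Independently, decision $0$ costs $2$ with probability $\alpha(3/4+g_B)$ and $1$ otherwise. Then $\mathcal C(0)=7/4+g_B$.

Let $t=i/(4M)$ with $i\sim\mathrm{Bin}(2M,1/2)$. Obtain $\mu$ by conditioning on odd $i$, and $\nu$ by conditioning on even $i$. Their moments agree through order $M$, because $\sum_i(-1)^i\binom{2M}{i}i^j=0$ for $j<2M$. Both CVaR costs are constant under each prior, with $\Delta=g_B$ under $\mu$ and $\Delta=-g_B$ under $\nu$. Take the two models to be $p_{\sigma,1/(4M)}$ and $p_{\sigma,0}$. Under either prior, one of them has exactly the correct costs.

**Lemma A.1 (Indistinguishability).** *In either family, let $\sigma_1,\dots,\sigma_r\in[0,\sigma]$. The mixtures of $\bigotimes_{i\le r}p_{\sigma_i,t}$ under $\mu$ and $\nu$ are at total variation distance at most $e^{C_0r\sigma^2/2}\,2^{-M}$, where $C_0$ depends only on $\alpha$. They coincide if $M\ge2r$.*

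*Proof.* The parameter $t$ affects only finitely many atoms, each of mass at least $c$ under $p_{\sigma_i,0}$. These are the first and last atoms in Family A. In Family B they are the atoms where decision $1$ costs $1$, $3/2$ or $2$.

The likelihood ratio $dp_{\sigma_i,t}/dp_{\sigma_i,0}$ is a polynomial in $t$ of degree at most $2$. For complex $|t|\le2$, it has mean $1$ and differs from $1$ by at most $C\sigma$. Its squared $L^2$ norm is thus at most $1+C_0\sigma^2$.

Write the product of these ratios as $\sum_{j\le2r}\Lambda_jt^j$. Cauchy's estimate on $|t|=2$ gives $\|\Lambda_j\|_2\le e^{C_0r\sigma^2/2}2^{-j}$. The terms with $j\le M$ cancel between the mixtures, so their distance is at most $\sum_{j>M}\|\Lambda_j\|_2$. ∎

*Proof of the lower bounds in Theorem 4.1.* Take $M=\lceil4L\rceil$ and $\sigma=c\sqrt{L/k}$, with $c\le\sigma_0$ and $C_0c^2\le1$. For $r=k$, the distance in Lemma A.1 is zero if $L=k$, and at most $n^{-2}$ if $L=\log n$.

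Let $X$ be uniform on $[0,1]$, divided into $n^3$ equal cells. Choose $\mu$ or $\nu$ with equal probability. Draw one $t$ per cell independently from the chosen prior, and use $p_{\sigma,t}$ on that cell. Every resulting distribution is at level dec for Family A and at level abs for Family B.

With probability at least $1-1/n$, the training inputs and an independent test input lie in distinct cells. Condition on such inputs. The laws of the outcomes under the two priors are within total variation distance $1/n$. The probability of choosing decision $1$ under $\mu$ and the probability of choosing decision $0$ under $\nu$ therefore sum to at least $1-1/n$.

Given the prior, the parameter of the test cell is independent of the data. Each of these two choices therefore has expected excess cost at least $g$, where $g=g_A$ or $g_B$. The average regret is at least $g(1-1/n)^2/2\ge g/4$.

Finally, $g_A\asymp\varepsilon_{\rm agn}$ and $g_B\asymp\varepsilon_{\rm abs}$. The remaining inequalities follow because the four levels are nested. ∎

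### A.6 Single Outcomes

*Proof of Corollary 4.3.* Both parts use Family B.

**Part 1.** In the preceding proof, $k=1$ makes $\sigma$, $M$ and $g_B$ positive constants. At a grid point or midpoint $t$, both the parabola and its interpolant are minimized at $w=t$. Hence decision $1$ has VaR $1+t$, and $|S(1+w)-\alpha|\ge\alpha\sigma|w-t|$ on $[0,1/2)$. Outside this interval, $|S-\alpha|\ge c$. For decision $0$, $|S-\alpha|\ge c$ everywhere. This verifies the restriction.

**Part 2.** Constants may now depend on $\beta$ and $d$. Divide $[0,1]^d$ into cubes of side $h:=1/\lceil n^{1/(2\beta+d)}\rceil$. Let $\sigma(x):=c\,\mathrm{dist}(x)^\beta$, where $\mathrm{dist}(x)$ is the sup-norm distance to the cube boundaries. Set $M=\lceil4\log n\rceil$, draw one $t$ per cube as before, and use $p_{\sigma(x),t}$. The two models use the same function $\sigma(x)$, so one of them has the correct costs.

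The law $p_{\sigma,t}$ is $C$-Lipschitz in $\sigma$ in total variation, and $p_{0,t}$ does not depend on $t$. For small $c$, the Hölder condition therefore holds both within and across cubes.

A cube contains $r\sim\mathrm{Bin}(n,h^d)$ observations. With $\sigma=ch^\beta$ and $nh^{d+2\beta}\le1$,

$$\mathbb E\,e^{C_0r\sigma^2/2}\le\exp\big(nh^d(e^{C_0\sigma^2/2}-1)\big)\le C.$$

Condition on the inputs, apply Lemma A.1, and sum over the at most $2^dn$ cubes. The two data laws are at distance at most $Cn2^{-M}\le1/2$ for large $n$.

At each $x$, the wrong decision has excess cost $\sigma(x)/(64M^2)$, and the prior alone determines which decision is wrong. The average regret is therefore at least $\mathbb E\sigma(X)/(256M^2)\ge ch^\beta/\log^2n$. ∎
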